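# A Short Proof of the Limit Reachability Theorem for Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak reduce a finite turn-based stochastic parity game to a family of stopping reachability games with a parameter $\varepsilon$. The values of these games converge to the parity value as $\varepsilon$ tends to 0, and for small $\varepsilon$ their optimal positional strategies are optimal for the parity objective. We give a short, self-contained proof of both statements. Earlier proofs rely on a separate positional determinacy theorem for the limit game and study the Markov chains induced by positional strategies. Ours needs neither step. It rests on one estimate, obtained by following the optimality equations of the reachability game along a single path. Positional determinacy of finite turn-based stochastic parity games follows from the same argument.

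**2012 ACM Subject Classification** Theory of computation → Automata over infinite objects; Mathematics of computing → Markov processes

**Keywords and phrases** Stochastic games, Parity objectives, Positional determinacy, Vanishing discount

## 1 Introduction

A model-free reinforcement learner optimizes a scalar reward without estimating the transition probabilities of its environment. A parity objective is not such a reward, since no finite part of a play decides it. Hahn et al. [13] bridge this gap for finite turn-based stochastic games. If the priorities are $0,\dots,k-1$, they let a move of priority $i$ end the game with probability $\varepsilon^{k-i}$, in favor of player Max if $i$ is odd and of player Min otherwise. Their main result, the *limit reachability theorem* [13, Theorem 4], states that the value of this game tends to the parity value as $\varepsilon\downarrow0$. They also show that, for small $\varepsilon$, its optimal positional strategies are optimal in the parity game [13, Lemma 3].

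Their proof first invokes the positional determinacy of stochastic parity games [6, 17], a substantial theorem in itself, to pass to finitely many Markov chains. It treats each recurrent class through the asymptotics of a fundamental matrix, and it bounds the contribution of the transient states separately. Finally, it exchanges the limit with the optimization over strategies.

The other proofs known to us also depend on positional determinacy. Gimbert and Zielonka [12] had earlier proved a result of this form for the wider class of priority mean-payoff games. They use the rationality of discounted payoffs in the parameter, and they obtain positional determinacy from a transfer theorem from one to two players. Bozkurt et al. [4] phrase the reduction with state-dependent discounting, cite positional determinacy, and study return times in recurrent classes. Berthon, Katoen, and Zhou [2] build on a gadget of Chatterjee and Fijalkow [5] to obtain a polynomial reduction with explicit stopping probabilities. They also cite positional determinacy, and then compare the induced chains with extremal ones. A related line of work, begun by de Alfaro, Henzinger, and Majumdar [8] and continued in [11, 1], sends the stopping probabilities to 0 one after another. It concerns iterated limits, whereas the limit here is simultaneous.

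We work directly with the values $v^\varepsilon$ of the reachability games. Suppose that Max plays by the optimality equations, and consider an end component, consistent with this play, whose highest priority $d$ is even. Let $M$ be the maximum of $v^\varepsilon$ on the component, and let $\eta=\varepsilon^{k-d}$. No move in the component stops in favor of Max with probability above $\varepsilon\eta$, so $v^\varepsilon$ stays within $O(\varepsilon\eta)$ of $M$. Yet a move of priority $d$ forces $v^\varepsilon$ at least $\eta M$ below $M$. Hence $M=O(\varepsilon)$. A limit $w$ of the values therefore eventually vanishes along almost every play that Max loses. Since the expectation of $w$ never decreases, Max wins with probability at least $w$, against every strategy of Min. The same argument for Min completes the proof.

The tools are classical. The optimality equations are due to Shapley [16], and end components to de Alfaro [7]. Fixing a strategy along a sequence of vanishing stopping probabilities is the standard approach to mean payoffs [3, 9, 14]. Propagating a near-maximum along a path is a discrete maximum principle, akin to the bounds on relative values in communicating Markov decision processes [15]. The two properties of $w$ are a form of the "thrifty and equalizing" criterion of Dubins and Savage [10]. Our contribution is to apply the maximum principle to the optimal values at the scale $\eta$, where it replaces both the determinacy theorem and the Markov chain analysis.

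We prove the two classical facts we need, so that the only outside ingredients are Banach's fixed point theorem, compactness of $[0,1]^n$, and bounded convergence. The proof is complete at the end of Section 3. Section 4 derives two consequences, including a linear error bound.

## 2 Preliminaries

### 2.1 Stochastic Parity Games and Their Values

An *arena* has a finite set of states $S$, partitioned into $S_{\text{Min}}$ and $S_{\text{Max}}$. Each state $s$ has a finite nonempty set of actions $A(s)$. Each *pair* $(s,a)$ with $a\in A(s)$ has a probability distribution $p(\cdot|s,a)$ on $S$, and the states in its support are the *successors* of the pair. We write $n=|S|$, and $\rho$ for the least positive transition probability. For $f\colon S\to\mathbb R$, let

$$Tf(s,a)=\sum_{s'\in S}p(s'|s,a)\,f(s').$$

A *run* is a sequence $r=s_0a_0s_1a_1\cdots$ in which each $s_{t+1}$ is a successor of the pair $(s_t,a_t)$. The set of pairs that occur infinitely often in $r$ is $\mathrm{inf}(r)$. A *strategy* of a player assigns a distribution on $A(s)$ to every finite run that ends in a state $s$ of that player. It is *positional* if it always chooses one fixed action at each such state. Strategies $\mu$ of Min and $\nu$ of Max, with an initial state, determine a probability measure on runs.

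A *stochastic parity game* (SPG) $\mathbb G$ is an arena in which each pair has a priority $\mathrm{pri}(s,a)\in\{0,\dots,k-1\}$. Max wins a run $r$ if the highest priority in $\mathrm{inf}(r)$ is odd. The payoff $\mathcal P_{\mu,\nu}(s)$ is the probability that he wins from $s$. In a *stochastic reachability game*, the payoff is instead the probability of reaching a designated sink.

For either payoff $\mathcal C$, put $\mathrm{Val}^\nu(s)=\inf_\mu\mathcal C_{\mu,\nu}(s)$ and $\mathrm{Val}^\mu(s)=\sup_\nu\mathcal C_{\mu,\nu}(s)$, where the opponent ranges over all strategies. For all $\mu$ and $\nu$ we have, at every state,

$$\mathrm{Val}^\nu\;\le\;\sup_{\nu'}\mathrm{Val}^{\nu'}\;\le\;\inf_{\mu'}\mathrm{Val}^{\mu'}\;\le\;\mathrm{Val}^\mu. \tag{1}$$

If the two middle terms agree at every state, they define the *value* $\mathrm{Val}$ of the game. A strategy $\sigma$ of either player is then *optimal* if $\mathrm{Val}^\sigma=\mathrm{Val}$. The game is *positionally determined* if both players have optimal positional strategies. By (1), whenever $\mathrm{Val}^\mu\le w\le\mathrm{Val}^\nu$, the game has value $w$ and both $\mu$ and $\nu$ are optimal.

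### 2.2 End Components

For a set $C$ of pairs, let $S_C$ be the set of their states. A nonempty set $C$ is an *end component* if

- every successor of a pair in $C$ lies in $S_C$, and
- every state of $S_C$ can be reached from every other by a finite run that uses only pairs in $C$.

An end component is *even* if its highest priority is even.

► **Proposition 1** (de Alfaro [7]). *Under any strategies and from any initial state, $\mathrm{inf}(r)$ is almost surely an end component.*

**Proof.** Some suffix of $r$ uses only pairs in $\mathrm{inf}(r)$, each infinitely often, which gives the second condition. For the first, fix a pair $(s,a)$, a successor $s'$, and a time $t$. The probability that $(s,a)$ occurs at least $m$ times after $t$, with none of the first $m$ occurrences followed by $s'$, is at most $(1-\rho)^m$. Let $m\to\infty$ and take the countable union over $s,a,s',t$. Almost surely, then, every successor of a pair in $\mathrm{inf}(r)$ is visited infinitely often. ◀

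## 3 From Reachability Values to Parity Values

### 3.1 Limit Reachability Theorem

Fix an SPG $\mathbb G$ and let $\varepsilon\in(0,1)$. The reachability game $\mathbb G^\varepsilon$ of [13] adds two sinks, $\top$ and $\bot$. For a pair $(s,a)$, let

$$\lambda=\varepsilon^{k-\mathrm{pri}(s,a)}\in[\varepsilon^k,\varepsilon]\qquad\text{and}\qquad b=\mathrm{pri}(s,a)\bmod 2 .$$

With probability $\lambda$ the pair leads to a sink, which is $\top$ if $b=1$ and $\bot$ if $b=0$. Otherwise the next state is drawn from $p(\cdot|s,a)$. The payoff $\mathcal R^\varepsilon_{\mu,\nu}(s)$ is the probability of reaching $\top$. Choices at the sinks are irrelevant, so we identify the strategies of $\mathbb G^\varepsilon$ with those of $\mathbb G$.

Put $Q^\varepsilon f(s,a)=\lambda b+(1-\lambda)\,Tf(s,a)$. The *optimality equations* of $\mathbb G^\varepsilon$ are

$$v(s)=\begin{cases}\max_{a\in A(s)}Q^\varepsilon v(s,a)&\text{if }s\in S_{\text{Max}},\\[2pt] \min_{a\in A(s)}Q^\varepsilon v(s,a)&\text{if }s\in S_{\text{Min}}.\end{cases} \tag{2}$$

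The right-hand side maps $[0,1]^S$ into itself and contracts the maximum norm by the factor $1-\varepsilon^k$. Hence (2) has a unique solution $v^\varepsilon\in[0,1]^S$.

Call a pair *$\varepsilon$-greedy* if $v^\varepsilon(s)=Q^\varepsilon v^\varepsilon(s,a)$, and call a strategy $\varepsilon$-greedy if it only ever chooses such pairs. Both players have positional $\varepsilon$-greedy strategies. The inequality

$$v^\varepsilon(s)\le Q^\varepsilon v^\varepsilon(s,a) \tag{3}$$

holds for all $\varepsilon$-greedy pairs and, by (2), for all pairs with $s\in S_{\text{Min}}$. Thus, if Max is $\varepsilon$-greedy, every pair played from a state of $S$ satisfies (3), whatever Min does.

► **Proposition 2** (Shapley [16]). *The game $\mathbb G^\varepsilon$ has value $v^\varepsilon$ on $S$, and each of its optimal positional strategies is $\varepsilon$-greedy.*

**Proof.** Set $v^\varepsilon(\top)=1$ and $v^\varepsilon(\bot)=0$, so that $Q^\varepsilon v^\varepsilon(s,a)$ is the expectation of $v^\varepsilon$ after one step of $\mathbb G^\varepsilon$. Under any strategies $\Pr(s_t\in S)\le(1-\varepsilon^k)^t$, and so $\mathbb E[v^\varepsilon(s_t)]$ converges to the payoff. By (3), this sequence is nondecreasing if $\nu$ is $\varepsilon$-greedy. Symmetrically, it is nonincreasing if $\mu$ is $\varepsilon$-greedy. Such strategies therefore satisfy $\mathrm{Val}^\mu\le v^\varepsilon\le\mathrm{Val}^\nu$, and $v^\varepsilon$ is the value.

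Suppose that a positional strategy of Max chooses a pair $(s,a)$ that is not $\varepsilon$-greedy. Against an $\varepsilon$-greedy $\mu$, its payoff from $s$ is at most $\mathbb E[v^\varepsilon(s_1)]=Q^\varepsilon v^\varepsilon(s,a)<v^\varepsilon(s)$, so it is not optimal. The case of Min is symmetric. ◀

The link to the parity game is the following lemma, proved in Section 3.2.

► **Lemma 3.** *Let $\varepsilon_j\to0$ and $v^{\varepsilon_j}\to w$, and let $\mu$ and $\nu$ be $\varepsilon_j$-greedy for every $j$. Then $\mathrm{Val}^\mu\le w\le\mathrm{Val}^\nu$ in $\mathbb G$.*

► **Theorem 4.** *Let $\mathbb G$ be a finite turn-based stochastic parity game.*

1. *$\mathbb G$ is positionally determined, and $\mathrm{Val}(\mathbb G,s)=\lim_{\varepsilon\downarrow0}\mathrm{Val}(\mathbb G^\varepsilon,s)$ for all $s\in S$.*
2. *For all sufficiently small $\varepsilon$, every $\varepsilon$-greedy strategy of either player is optimal in $\mathbb G$. This includes every optimal positional strategy of $\mathbb G^\varepsilon$.*

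**Proof.** Take any sequence in $(0,1)$ that tends to 0. There are finitely many sets of pairs, and $[0,1]^S$ is compact. So there is a subsequence $(\varepsilon_j)$ along which the set of greedy pairs is constant and $v^{\varepsilon_j}$ converges to some $w$. Lemma 3 applies to all $\mu$ and $\nu$ that use only this set of pairs, and some of these are positional. By (1), $\mathbb G$ has value $w$ and all these strategies are optimal. In particular, $\mathbb G$ is positionally determined.

Thus every sequence tending to 0 has a subsequence along which $v^\varepsilon\to\mathrm{Val}(\mathbb G,\cdot)$ and all $\varepsilon$-greedy strategies are optimal in $\mathbb G$. By Proposition 2, a failure of the limit formula or of the second claim would give a sequence with no such subsequence. ◀

### 3.2 Values on Even End Components

► **Lemma 5.** *Let $\varepsilon\in(0,1)$, and let $C$ be an even end component of $\mathbb G$ whose pairs all satisfy (3). Then $v^\varepsilon\le n\rho^{-n}\varepsilon$ on $S_C$.*

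**Proof.** Let $(s^*,a^*)\in C$ have the highest priority $d$ in $C$, and put $\eta=\varepsilon^{k-d}$. Let $M$ be the maximum of $v^\varepsilon$ on $S_C$, and put $\delta=M-v^\varepsilon$. Then $\delta\ge0$ on $S_C$, which contains all successors of pairs in $C$.

Every odd priority in $C$ is at most $d-1$, so $\lambda b\le\varepsilon\eta$ for each $(s,a)\in C$. Hence (3) gives $v^\varepsilon(s)\le\varepsilon\eta+Tv^\varepsilon(s,a)$. For every successor $s'$ of $(s,a)$ it follows that

$$\rho\,\delta(s')\;\le\;T\delta(s,a)\;\le\;\delta(s)+\varepsilon\eta. \tag{4}$$

Follow a shortest path in $C$ from a state with $\delta=0$ to $s^*$. By (4) and induction, $\delta\le i\rho^{-i}\varepsilon\eta$ after $i$ steps. The path has fewer than $n$ steps, so $\delta(s^*)\le n\rho^{-n}\varepsilon\eta$.

At $(s^*,a^*)$ we have $\lambda=\eta$ and $b=0$, so (3) gives $v^\varepsilon(s^*)\le(1-\eta)M$. Therefore

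$$\eta M\;\le\;\delta(s^*)\;\le\;n\rho^{-n}\varepsilon\eta,$$

and we divide by $\eta$. ◀

► **Example 6.** Let $k=3$, and let play alternate between a state $x$, whose only move has priority 2, and a state $y$, whose only move has priority 1. This is an instance of [13, Example 6]. The equations are $v^\varepsilon(x)=(1-\varepsilon)v^\varepsilon(y)$ and $v^\varepsilon(y)=\varepsilon^2+(1-\varepsilon^2)v^\varepsilon(x)$. The gap $v^\varepsilon(y)-v^\varepsilon(x)$ equals $\varepsilon v^\varepsilon(y)$ by the first and is at most $\varepsilon^2$ by the second. We obtain $v^\varepsilon(y)\le\varepsilon$ without solving the system.

**Proof of Lemma 3.** Let Max play $\nu$ in $\mathbb G$, from a state $s_0$, against an arbitrary strategy $\mu'$. Almost surely, every pair $(s,a)$ played satisfies (3) for every $\varepsilon_j$. Letting $j\to\infty$ has two consequences.

- Since $\lambda\to0$, these pairs satisfy $w(s)\le Tw(s,a)$. Hence $w(s_0)\le\mathbb E[w(s_t)]$ for all $t$.
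- By Lemma 5, $w$ vanishes on every even end component made of these pairs. Let $L$ be the event that Max loses. By Proposition 1, $\mathrm{inf}(r)$ is such a component for almost every $r\in L$, and then $w(s_t)=0$ for all large $t$.

As $0\le w\le1$, bounded convergence yields

$$w(s_0)\;\le\;\mathbb E[w(s_t)]\;\le\;\mathcal P_{\mu',\nu}(s_0)+\mathbb E[\mathbf 1_L\,w(s_t)]\;\xrightarrow[t\to\infty]{}\;\mathcal P_{\mu',\nu}(s_0).$$

This proves $w\le\mathrm{Val}^\nu$.

For the other inequality, form the *dual* game by exchanging $S_{\text{Min}}$ with $S_{\text{Max}}$ and adding 1 to $k$ and to every priority. This preserves each $\lambda$, replaces $b$ by $1-b$, and replaces the parity payoff by its complement. The solution of (2) becomes $1-v^\varepsilon$, with the same greedy pairs. In the dual game $\mu$ is a strategy of Max, so the inequality just proved gives $1-w\le1-\mathrm{Val}^\mu$. ◀

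## 4 Fixed Strategies and the Rate of Convergence

The convergence of payoffs under fixed positional strategies, from which [13] derives its theorem, is now a special case.

► **Corollary 7.** *For positional $\mu$ and $\nu$ and every $s\in S$, we have $\mathcal P_{\mu,\nu}(s)=\lim_{\varepsilon\downarrow0}\mathcal R^\varepsilon_{\mu,\nu}(s)$.*

**Proof.** Delete the actions that $\mu$ and $\nu$ do not choose, and apply Theorem 4. ◀

► **Example 8.** Corollary 7 fails for general strategies. Let $k=3$, and let Min own a single state with two loops, of priorities 1 and 2. If she takes the second loop exactly at the times $i^3$ with $i\ge1$, the parity payoff is 0. But $\bot$ is reached with probability at most $\sum_{i\ge1}\varepsilon e^{-\varepsilon^2i^3}=O(\varepsilon^{1/3})$, so the reachability payoff tends to 1.

A proof that compares the two payoffs strategy by strategy must therefore first restrict the strategies. This is the role of positional determinacy in [13]. Lemma 3 needs no restriction on the opponent, because it takes the limit in the finitely many inequalities (3).

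Lemma 5 also gives an explicit error bound. Other quantitative estimates, including thresholds for the transfer of optimal strategies, are given in [2].

► **Corollary 9.** *For all $\varepsilon\in(0,1)$ and $s\in S$, we have $|\mathrm{Val}(\mathbb G^\varepsilon,s)-\mathrm{Val}(\mathbb G,s)|\le2n\rho^{-n}\varepsilon$.*

**Proof.** Let $\mu$ be positional and optimal in $\mathbb G$, and let $\nu$ be positional and $\varepsilon$-greedy. Start the Markov chain that they induce in $\mathbb G$ at $s$, and let $\tau$ be the time at which it enters a recurrent class. From any state this happens within $n$ steps with probability at least $\rho^n$, so $\mathbb E[\tau]\le n\rho^{-n}$. All pairs of the chain satisfy (3), so in each step $v^\varepsilon$ decreases by at most $\varepsilon$ in conditional expectation. Summing over the steps before $\tau$ gives

$$v^\varepsilon(s)\le\varepsilon\,\mathbb E[\tau]+\mathbb E[v^\varepsilon(s_\tau)].$$

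The pairs of the class entered form an end component, which almost surely equals $\mathrm{inf}(r)$. If it is even, then $v^\varepsilon(s_\tau)\le n\rho^{-n}\varepsilon$ by Lemma 5. Otherwise Max wins almost surely, and $v^\varepsilon(s_\tau)\le1$. Hence

$$v^\varepsilon(s)\le2n\rho^{-n}\varepsilon+\mathcal P_{\mu,\nu}(s)\le2n\rho^{-n}\varepsilon+\mathrm{Val}(\mathbb G,s).$$

The dual game gives the opposite bound. ◀

## 5 Conclusion

For finite turn-based stochastic parity games, the limit reachability theorem, the transfer of optimal positional strategies, and positional determinacy all follow from one estimate on Shapley's equations. The powers of $\varepsilon$ matter at a single point: in an even end component, each odd priority stops the game with probability at most $\varepsilon$ times that of the highest priority.
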